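# A One-Identity Proof of the O(1/T) Rate for the Graph-based Kernel Machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graph-based semi-supervised Kernel Machine (GKM) of Le et al. (2016) is trained by stochastic gradient descent, and its main theorem bounds the expected error after $T$ steps by $2G^2/T$. We give a simpler, self-contained proof. After a change of variables, one quadratic identity bounds the weighted sum of the errors along every sample path. The objective bound needs neither the strong-convexity recursion of the standard analysis nor a bound on the full stochastic gradient. The proof covers all losses and parameters allowed by the original theorem, and it improves the bound to $G^2/(2T)$.

## 1 Introduction

Graph-based semi-supervised learning looks for a predictor that fits a few labels and varies little along the edges of a similarity graph. GKM (Le et al., 2016) does this in a kernel space, sampling one labeled point and one edge per step of stochastic gradient descent (SGD). Theorem 1 of that paper states that the averaged iterate converges at rate $O(1/T)$, both in objective value and in squared distance.

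The original proof establishes four lemmas and then follows Lacoste-Julien et al. (2012), whose argument is the simplest earlier one we know. That argument expands $\|w_{t+1}-w^*\|^2$, conditions on the past, and applies strong convexity to obtain a contraction factor. It then bounds the full stochastic gradient, divides by the step size, and reweights the inequalities so that they telescope.

We replace this chain with one observation. Let $h_t$ be the sampled subgradient of the loss and graph terms. For any vector $u$, the GKM update can be written as

$$
t\,(w_{t+1}-u)+(w_{t+1}+u)=(t-1)(w_t-u)-2h_t .
$$

Take squared norms of both sides. The cross term on the left is $2t(\|w_{t+1}\|^2-\|u\|^2)$, which measures the error in the regularizer. The cross term on the right is $-4(t-1)\langle h_t,w_t-u\rangle$, which controls the error in the other terms. The leading squares telescope as they stand.

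Our contributions are the following.

- We reduce the rate analysis to one deterministic identity and the definition of a subgradient (Lemma 2).
- We prove both parts of the theorem under its original hypotheses. The constants improve by factors of at least four and two (Theorem 1).
- We treat the average that the algorithm returns. The original proof analyzes an average shifted by one index, and we cover that one too (Remark 1).

## 2 Related Work

The rate $O(1/T)$ for nonsmooth, strongly convex stochastic optimization was obtained with epochs by Hazan and Kale (2014) and with suffix averaging by Rakhlin et al. (2012). Lacoste-Julien et al. (2012) and Shamir and Zhang (2013) obtained it with increasing weights. The distance recursion described above remains the standard presentation; Habring (2026, Theorem 4.8) gives a recent deterministic version. Bach (2015) and Grimmer and Li (2023) give dual interpretations of the method.

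The idea of treating the regularizer separately from the loss comes from composite optimization (Duchi and Singer, 2009; Duchi et al., 2010; Xiao, 2010). Indeed, for $t\ge2$ the GKM update is a forward-backward step of size $2/(t-1)$. Davis and Drusvyatskiy (2019) extend weighted averaging to general proximal methods. The quantity that telescopes in our proof is a multiple of the squared distance from $w_t$ to the moving point $(1-2/t)u$. Zamani and Glineur (2023) use other moving reference points to study the last iterate. We are not aware of an earlier appearance of Lemma 2 or its proof.

The closest works are Le et al. (2016) and Lacoste-Julien et al. (2012). We keep their outer scheme of a weighted telescoping sum followed by Jensen's inequality. Our Lemma 1 is not new: it condenses Lemmas 2 and 3 of the former, and its convex-combination argument also appears in Appendix A of the latter. For an $L$-Lipschitz loss plus $\frac12\|w\|^2$, Lacoste-Julien et al. obtain the error bound $8L^2/(T+1)$. Our argument gives $2L^2/T$ for the average used by GKM.

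## 3 Graph Setting

The data points $x_i$ are the vertices of a finite graph with a nonempty edge set $\mathcal E$ and weights $\mu_{jk}\in[0,1]$, such as the Gaussian weights used in GKM. The first $l$ points carry labels $y_i$. A feature map $\Phi$ takes values in a real Hilbert space $\mathcal H$ and satisfies $\|\Phi(x)\|\le R$. We write $\Phi_{jk}=\Phi(x_j)-\Phi(x_k)$, so that $\|\Phi_{jk}\|\le 2R$.

## 4 The Graph-based Kernel Machine

We first recall the problem and algorithm of Le et al. (2016), and then state our results.

### 4.1 Optimization Problem

Fix $C,C',A,R>0$ and $p\ge1$. The loss $\ell(w;x,y)$ is convex in $w$, and its subgradients have norm at most $A$. Let $w^*$ be the minimizer of

$$
\mathcal J(w)=\frac12\|w\|^2+\frac Cl\sum_{i=1}^l\ell(w;x_i,y_i)+\frac{C'}{|\mathcal E|}\sum_{(j,k)\in\mathcal E}\mu_{jk}\,|\langle w,\Phi_{jk}\rangle|^p .
$$

### 4.2 Stochastic Gradient Descent Algorithm

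At step $t$, draw a labeled index $i_t$ and an edge $e_t$ uniformly and independently of the past. Put

$$
F_t(w)=C\,\ell(w;x_{i_t},y_{i_t})+C'\mu_{e_t}|\langle w,\Phi_{e_t}\rangle|^p,
\qquad
\mathcal J_t(w)=\tfrac12\|w\|^2+F_t(w).
$$

Then $F_t$ is convex, and $\mathbb E\,\mathcal J_t(w)=\mathcal J(w)$ for each fixed $w$.

**Algorithm 1 (GKM).** Start from $w_1=\overline w_1=0$. For $t=1,\dots,T$, set $z_t=\langle w_t,\Phi_{e_t}\rangle$ and take the following subgradient of $F_t$ at $w_t$:

$$
h_t=C\,\nabla\ell(w_t;x_{i_t},y_{i_t})+C'\mu_{e_t}\,p\,\operatorname{sign}(z_t)|z_t|^{p-1}\Phi_{e_t}. \tag{1}
$$

Update

$$
w_{t+1}=\frac{t-1}{t+1}\,w_t-\frac{2}{t+1}\,h_t, \tag{2}
$$

$$
\overline w_{t+1}=\frac{t-1}{t+1}\,\overline w_t+\frac2{t+1}\,w_{t+1}. \tag{3}
$$

Return $\overline w_{T+1}$.

Here $\nabla\ell$ is a fixed choice of subgradient, and $|z|^0=1$. In the analysis we let the iteration continue past step $T$, which does not change $\overline w_{T+1}$.

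### 4.3 Convergence Analysis

All proofs are in Appendix A. Put $a=C'(2R)^pp$ and $b=CA$. As in the original theorem, we assume that one of the following three cases holds, and define $M$ accordingly:

$$
M=\begin{cases}
\max\{1,(a+b)^{1/(2-p)}\} & \text{if } 1\le p<2,\\[3pt]
b/(1-a) & \text{if } p=2 \text{ and } a<1,\\[3pt]
\big((p-1)a\big)^{-1/(p-2)} & \text{if } p>2 \text{ and } ab^{p-2}\le\dfrac{(p-2)^{p-2}}{(p-1)^{p-1}}.
\end{cases} \tag{4}
$$

Set $L=b+aM^{p-1}$. The constant of Le et al. is $G=M+L$.

The first lemma is the only place where (4) is used.

**Lemma 1.** *We have $L\le M$, and $\|h_t\|\le L$ for all $t$.*

The second lemma carries the rate. It involves no randomness and no boundedness assumption.

**Lemma 2.** *On every sample path, for all $u\in\mathcal H$ and $n\ge1$,*

$$
\sum_{t=2}^{n}(t-1)\big(\mathcal J_t(w_t)-\mathcal J_t(u)\big)\le\sum_{t=1}^{n}\|h_t\|^2 .
$$

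Averaging gives the main result. Theorem 1 of Le et al. asserts (i) and (ii) below with the larger right-hand sides $2G^2/T$ and $4G^2/T$.

**Theorem 1.** *In each case of (4), and for every $T\ge1$, the output of Algorithm 1 satisfies*

$$
\text{(i)}\quad \mathbb E\,\mathcal J(\overline w_{T+1})-\mathcal J(w^*)\le\frac{2L^2}{T}\le\frac{G^2}{2T},
$$

$$
\text{(ii)}\quad \mathbb E\,\|\overline w_{T+1}-w^*\|^2\le\frac{8L^2}{T}\le\frac{2G^2}{T}.
$$

Their confidence bound follows in the same way as in their paper, with $L$ in place of $G$.

**Theorem 2.** *Assume (4), and let $\varepsilon,\delta>0$. For each $T\ge 2L^2/(\varepsilon\delta)$, we have $\mathcal J(\overline w_{T+1})\le\mathcal J(w^*)+\varepsilon$ with probability at least $1-\delta$.*

**Remark 1.** Update (3) averages $w_2,\dots,w_{T+1}$. Lemma 1 of Le et al. and their subsequent proof instead use

$$
\widetilde w_{T+1}=\frac{2}{T(T+1)}\sum_{t=1}^T t\,w_t .
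$$

Our argument gives (i) and (ii) for this vector with right-hand sides $G^2/T$ and $4G^2/T$. The original theorem therefore follows under either reading.

## 5 Suitability of Loss Functions

The proof uses only the convexity of the loss and the bound $A$ on its subgradients. Both hold, with $A=R$, whenever the loss is a convex, 1-Lipschitz function of the prediction $\langle w,\Phi(x)\rangle$. This covers all five losses considered by Le et al.: hinge, smooth hinge and logistic with labels $\pm1$, and the L1 and $\varepsilon$-insensitive regression losses.

## 6 Conclusion

The convergence rate of GKM follows from squaring its update, written in terms of $w_t-u$ and $w_t+u$. The parameter conditions serve only to bound $h_t$. The simplification relies on the explicit quadratic regularizer, which lets a difference of squares replace the strong-convexity recursion and also yields a smaller constant.

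## Appendix A: Proofs

**Proof of Lemma 1.** We check that $L=b+aM^{p-1}\le M$ in each case of (4).

- If $p<2$, then $M^{p-1}\ge1$ and $a+b\le M^{2-p}$, so $L\le(a+b)M^{p-1}\le M$.
- If $p=2$, then $L=b+aM=M$.
- If $p>2$, then $a=M^{2-p}/(p-1)$. Thus $aM^{p-1}=\frac{M}{p-1}$, and the condition in (4) reads $b\le\frac{p-2}{p-1}M$. Adding gives $L\le M$.

If $\|w_t\|\le M$, then $|z_t|\le2RM$, so (1) gives $\|h_t\|\le b+aM^{p-1}=L\le M$. By (2), $w_{t+1}$ is a convex combination of $w_t$ and $-h_t$, so $\|w_{t+1}\|\le M$. Induction from $w_1=0$ finishes the proof. ∎

**Proof of Lemma 2.** Put $d_t=\frac{t-1}{2}(w_t-u)$ and $m_t=\frac12(w_t+u)$. By (2),

$$
d_{t+1}+m_{t+1}=\tfrac{t+1}{2}\,w_{t+1}-\tfrac{t-1}{2}\,u=d_t-h_t. \tag{5}
$$

We have $\frac12\|w_t\|^2-\frac12\|u\|^2=\langle w_t-u,m_t\rangle$. Since $h_t$ is a subgradient, we also have $F_t(w_t)-F_t(u)\le\langle w_t-u,h_t\rangle$. Hence

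$$
\begin{aligned}
(t-1)\big(\mathcal J_t(w_t)-\mathcal J_t(u)\big)
&\le 2\langle d_t,\,m_t+h_t\rangle\\
&=\|d_t+m_t\|^2-\|d_t-h_t\|^2+\|h_t\|^2-\|m_t\|^2 .
\end{aligned}
$$

Drop $-\|m_t\|^2$ and sum over $t=2,\dots,n$. By (5), the first two terms telescope to at most $\|d_1-h_1\|^2=\|h_1\|^2$. ∎

**Proof of Theorem 1.** The iterate $w_t$ is independent of the $t$-th sample, so $\mathbb E\,\mathcal J_t(w_t)=\mathbb E\,\mathcal J(w_t)$. Write $\Delta_t=\mathbb E\,\mathcal J(w_t)-\mathcal J(w^*)$. Taking expectations in Lemma 2 with $u=w^*$ and using Lemma 1 gives

$$
\sum_{t=2}^{n}(t-1)\Delta_t\le nL^2 . \tag{6}
$$

Multiplying (3) by $t(t+1)$ and summing shows that $\overline w_{T+1}=\frac{2}{T(T+1)}\sum_{t=2}^{T+1}(t-1)w_t$, a convex combination. Jensen's inequality and (6) with $n=T+1$ yield

$$
\mathbb E\,\mathcal J(\overline w_{T+1})-\mathcal J(w^*)\le\frac{2}{T(T+1)}\,(T+1)L^2=\frac{2L^2}{T}.
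$$

Since $G=M+L\ge2L$, this proves (i).

For any $w$, the parallelogram law and the convexity of $\mathcal J-\frac12\|\cdot\|^2$ give

$$
\mathcal J(w^*)\le\mathcal J\Big(\frac{w+w^*}{2}\Big)\le\frac{\mathcal J(w)+\mathcal J(w^*)}{2}-\frac18\|w-w^*\|^2 .
$$

Therefore

$$
\|w-w^*\|^2\le4\big(\mathcal J(w)-\mathcal J(w^*)\big), \tag{7}
$$

and (ii) follows from (i). ∎

**Proof of Theorem 2.** The variable $\mathcal J(\overline w_{T+1})-\mathcal J(w^*)$ is nonnegative, and its mean is at most $2L^2/T\le\varepsilon\delta$. Apply Markov's inequality. ∎

**Proof of Remark 1.** Since $w_1=0$,

$$
\mathcal J_1(w_1)-\mathcal J_1(w^*)\le-\langle h_1,w^*\rangle-\tfrac12\|w^*\|^2\le\tfrac12\|h_1\|^2,
$$

so $\Delta_1\le L^2/2$. For $t\ge2$ we have $t\le2(t-1)$ and $\Delta_t\ge0$. Thus (6) gives

$$
\sum_{t=1}^Tt\Delta_t\le \tfrac12L^2+2TL^2\le2(T+1)L^2 .
$$

By Jensen's inequality, $\mathbb E\,\mathcal J(\widetilde w_{T+1})-\mathcal J(w^*)\le4L^2/T\le G^2/T$. Then (7) gives $\mathbb E\|\widetilde w_{T+1}-w^*\|^2\le4G^2/T$. ∎

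## References

- F. Bach (2015). Duality between subgradient and conditional gradient methods. *SIAM Journal on Optimization* 25. arXiv:1211.6302.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29. arXiv:1803.06523.
- J. Duchi, S. Shalev-Shwartz, Y. Singer and A. Tewari (2010). Composite objective mirror descent. *COLT*.
- J. Duchi and Y. Singer (2009). Efficient online and batch learning using forward backward splitting. *JMLR* 10, 2899–2934.
- B. Grimmer and D. Li (2023). Some primal-dual theory for subgradient methods for strongly convex optimization. arXiv:2305.17323.
- A. Habring (2026). Lecture notes: Convex optimization. arXiv:2607.11664.
- E. Hazan and S. Kale (2014). Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization. *JMLR* 15, 2489–2512.
- S. Lacoste-Julien, M. Schmidt and F. Bach (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.
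- T. Le, K. Nguyen, V. Nguyen, V. Nguyen and D. Phung (2016). Scalable semi-supervised learning with graph-based kernel machine. arXiv:1606.06793.
- A. Rakhlin, O. Shamir and K. Sridharan (2012). Making gradient descent optimal for strongly convex stochastic optimization. *ICML*. arXiv:1109.5647.
- O. Shamir and T. Zhang (2013). Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. *ICML*. arXiv:1212.1824.
- L. Xiao (2010). Dual averaging methods for regularized stochastic learning and online optimization. *JMLR* 11.
- M. Zamani and F. Glineur (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
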